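# Central mean subspace estimation at the Gaussian sample size under the independence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we estimate the central mean subspace when the index is independent of the irrelevant part of a $p$-dimensional predictor. The link and the law of the index are fixed and unknown, and the index has an exponential moment. The irrelevant part may be discrete, internally dependent and heavy-tailed: apart from a moment condition on the response, only $2+\alpha$ moments of its standardized projections, for some $\alpha>0$, need to be bounded. Every such regression has a finite order $k^*$, which is the information leap exponent when the index is normal. Given an upper bound on $k^*$ and on the structural dimension, a polynomial-time method without nonparametric smoothing recovers the whole subspace at rate $\sqrt{p/n}$, and determines its dimension, once $n\gg p+p^{k^*/2}$. Two moments suffice at the price of a factor $\log\log p$, provided that the covariance matrix is known or is not badly underestimated. For a normal index and a bounded link, a lower bound against low-degree tests with normal predictors and a binary response has the same order.

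**Keywords and phrases:** Central mean subspace, Heavy tails, Independence condition, Leap exponent, Multiple index models, Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction (Li [11]) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. When the conditional mean is of interest, the model is

$$E\{Y|X\}=E\{Y|B^TX\},\qquad B\in\mathbb R^{p\times d}.\tag{1}$$

The smallest column space $\mathcal S(B)$ satisfying (1) is the central mean subspace (CMS, Cook and Li [3]), and $d$ is the structural dimension. Most estimators that recover all of it use local smoothing (Xia et al. [18]), or a predictor density that is known or estimated (Zhu and Zeng [22], Yuan et al. [20]).

Zhang, Liu, Wu and Fang [21] sought an estimator that needs neither, and that works with many discrete or categorical predictors. Following Sheng and Yin [14], they assumed that $B^TX$ is independent of the part of $X$ uncorrelated with it. We call this the *independence condition*. They maximized the martingale difference divergence (MDD, Shao and Zhang [13]) over projections, with $p$ fixed. This is a nonconvex problem. Moreover, for $d\ge2$ their identification argument compares two norms under a weight of variable sign, and we do not rely on it. Liu and Ruan [12] show that maximizing kernel dependence can miss relevant variables.

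The attraction of the independence condition is that it leaves the law of the irrelevant predictors unspecified. How much does this freedom cost when there are many of them?

For normal predictors there is a precise benchmark. Polynomial-time recovery is possible from a sample of order $p+p^{k/2}$, where $k$ is a leap exponent of the regression, and low-degree tests fail below the order $p^{k/2}$ (Damian et al. [5], Damian, Lee and Bruna [4]; see also Abbe et al. [1]). These results rest on Hermite expansions. Latourelle-Vigeant and Misiakiewicz [9] treat spherical predictors by spherical harmonics, and Diakonikolas, Kane and Ma [6] study robust learning with log-concave predictors.

Under the independence condition itself, much less is known. The main algorithm of Vempala and Xiao [17] assumes a normal irrelevant part. For a general one, they need moment tensors up to some order $m$ and exact local optima, with complexity $p^{O(d+m)}$. Chen et al. [2] prove consistency of a nonconvex kernel method, with $p$ fixed and $X$ continuous with eight moments.

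We show that a sample of the Gaussian order $p+p^{k^*/2}$ suffices for every irrelevant part with $2+\alpha$ bounded moments. This holds for every position of the subspace, for nonsmooth links and for heteroscedastic errors, under conditions (C1)–(C4) below.

The difficulty is that the signal lies in moments of order $k^*$, which the predictors need not have. We extract it with the bounded kernel $\exp\{ix^Tx'/(8\sqrt p)\}$. This kernel varies slowly in the index, so it can be expanded in the index alone, and only second moments of the irrelevant part appear. The resulting matrix need not concentrate in operator norm, so we denoise it by a nested sequence of singular value decompositions.

Several ingredients have precedents. Derivatives of the log characteristic function are used in independent component analysis [7, 19]. Enlarging a subspace through dependence among the predictors appears in [17]. Our matrix is related to the MDD matrix of Lee and Shao [10] and to the Hermite U-statistic of [4], from which we also take the idea of proceeding leap by leap.

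Section 2 gives the method and its convergence rate. Section 3 treats the structural dimension and the lower bound. Section 4 contains examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The model and its order

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm. The superscript $H$ denotes conjugate transposition, and $P_L$ is the orthogonal projection on $L$. Put $\operatorname{cas}=\cos+\sin$ and $\delta=\sqrt{p/n}$.

Let $X$ have mean $\mu$ and nonsingular covariance $\Sigma$, and let $B^T\Sigma B=I_d$ with $d\ge1$. Set

$$X_0=\Sigma^{-1/2}(X-\mu),\quad A_0=\Sigma^{1/2}B,\quad U=A_0^TX_0,\quad V_0=X_0-A_0U.$$

We observe $n$ independent copies of $(X,Y)$. The dimension $p$ and the distribution may change with $n$, subject to the following conditions.

**(C1)** $U$ and $V_0$ are independent and $E\{Y|X\}=g(U)$. The law of $U$ and the function $g$ do not depend on $n$, and $Ee^{c\|U\|}<\infty$ for some $c>0$.

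**(C2)** There is no proper subspace $T\subset\mathbb R^d$ such that $P_TU$ is independent of $P_{T^\perp}U$ and $g(U)$ is a function of $P_TU$.

**(C3)** For some $\alpha\in[0,2]$ and constants $C_j$, $j\ge0$, not depending on $n$,
$$\sup_{\|v\|=1}E\{(1+Y^2)(1+\|U\|)^j(1+|v^TX_0|^{2+\alpha})\}\le C_j.$$

**(C4)** If $\alpha=0$, then either $\Sigma$ is known, or the sample covariance $\hat\Sigma$ used below satisfies $P\{\hat\Sigma\succeq\Sigma/2\}\to1$.

Condition (C2) holds whenever $\mathcal S(B)$ is the CMS. If $E\{Y^2|X\}$ is bounded by a fixed polynomial in $\|U\|$, then (C3) only asks that $E|v^TV_0|^{2+\alpha}$ be bounded, which is automatic for $\alpha=0$.

For a response $Z$ and a small vector $s$, define

$$\psi(Z,s)=\frac{E\{Ze^{is^TX}\}}{E\{e^{is^TX}\}},\qquad \Gamma(Z,s)=\frac{E[\{Z-\psi(Z,s)\}Xe^{is^TX}]}{E\{e^{is^TX}\}}.$$

Let $\hat\psi$ and $\hat\Gamma$ be their sample versions. Let $\phi(t)=Ee^{it^TU}$, and for square integrable $h$ put

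$$\Psi_h(t)=E\{h(U)e^{it^TU}\}/\phi(t),\qquad\|t\|<1.$$

This function is real analytic, since $|\phi(t)-1|\le1/2$. Its argument is always understood to lie in the unit ball.

**Proposition 1.** *Suppose that $X=AU+V$, where $V$ is independent of $U$ and $E\{XX^T\}\preceq4I$. If $EZ^2<\infty$, $E\{Z|U,V\}=h(U)$ and $\|s\|\le1/8$, then*

$$\psi(Z,s)=\Psi_h(A^Ts),\qquad\Gamma(Z,s)=-iA\nabla\Psi_h(A^Ts).$$

Thus every $s$ yields directions lying exactly in $\mathcal S(A)$. When $p$ is large, however, a random $s$ has $A^Ts\approx0$. The next definition measures how hard it is to find useful vectors $s$.

Write $h_\omega(u)=\operatorname{cas}(\omega^Tu)$, and let $T$ be a proper subspace of $\mathbb R^d$, possibly $\{0\}$. Let $k_1(T)$ be the least $j\ge1$ such that $(a^T\nabla)^j\Psi_g(t)\ne0$ for some $t\in T$ and $a\perp T$. Define $k_2(T)$ in the same way, with $g$ replaced by some $h_\omega$, $\omega\in T$. Either may be infinite. The *order* of the regression is

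$$k^*=\sup_T\min\{k_1(T),\,k_2(T)+1\}.\tag{2}$$

**Proposition 2.** *Under (C1)–(C3), $k^*<\infty$. If $U$ is normal, then $k_2(T)=\infty$, and $k_1(T)$ is the lowest positive degree in $P_{T^\perp}U$ that occurs in the Hermite expansion of $g$.*

For a normal index, $k^*$ is therefore the information leap exponent [1, 4]. In no case does it depend on the irrelevant predictors.

### 2.2 Estimating the central mean subspace

Fix an integer $D\ge\max(d,k^*)$. Split the data into equal batches, whose number depends only on $D$, and never reuse a batch. From the first, compute the mean $\hat\mu$ and covariance $\hat\Sigma$, taking $\hat\Sigma=\Sigma$ if it is known. From now on $X$ denotes the standardized vector $\hat\Sigma^{-1/2}(X-\hat\mu)$.

To *draw from* a subspace means to sample uniformly from its ball of radius $1/8$. Write $\mathcal Rz=\operatorname{Re}z+\operatorname{Im}z$. Ratios with zero denominator are set to zero. The method has three operations.

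**Chain on a subspace $\mathcal L$.** Draw $s_1,\dots,s_D$ from $\mathcal L$, and independent standard normal coefficients $\beta_{lj}$. Using a new batch for each $l=1,\dots,D$, compute

$$v_l=\sum_{j<l}\beta_{lj}w_j,\qquad w_l=\mathcal R\hat\Gamma\{Y+\operatorname{cas}(v_l^TX),\,s_l\}.\tag{3}$$

**Refinement of $L=\mathcal S(w_1,\dots,w_\ell)$.** Repeat the following $R=\lceil\log_2(1/\delta)\rceil$ times. Recompute $w_1,\dots,w_\ell$ by (3), with the same coefficients and with $P_Ls_l$ in place of $s_l$, and reset $L$ to their span. Repetition $j$ uses a new fraction $2^{j-R-1}$ of one batch, divided equally among the $\ell$ vectors.

**Search beyond $L$ with response $Z$.** Draw $s$ from $L$ and compute $\hat\psi=\hat\psi(Z,s)$ from one batch. Put

$$Q=I-P_L,\qquad b=8\sqrt p,\qquad\varpi(x)=\exp\{-\|Qx\|^2/(2b^2)\}.$$

From $2m$ further observations, form

$$\hat\gamma=\frac{\sum_l(Z_l-\hat\psi)X_le^{is^TX_l}}{\sum_le^{is^TX_l}},\qquad \xi_l=\varpi(X_l)e^{is^TX_l}Q\{(Z_l-\hat\psi)X_l-\hat\gamma\},$$

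$$\hat M=\frac1{m^2}\sum_{l\le m<l'}\exp(iX_l^TQX_{l'}/b)\,\xi_l\xi_{l'}^H.\tag{4}$$

Let $\pi_j=\exp(1-1.5^j)$ and $r_j=\min\{p,\lceil p\pi_j\rceil+D\}$. Let $J$ be the first positive integer with $p\pi_J\le1$, and start from $P_0=I$. For $j=0,\dots,J-1$, compute a copy $\hat M_j$ of (4) from a new fraction $\{(j+1)^{-2}+J^{-1}\}/3$ of a second batch. Let $P_{j+1}$ project on the $r_{j+1}$ leading left singular vectors of $P_j\hat M_jP_j$, chosen within the range of $P_j$. The output is the real span of the real and imaginary parts of the range of $P_J$. Its dimension is at most $2D+2$.

The estimator combines these operations.

1. Let $\mathcal L$ be the span of $D$ independent standard normal vectors.
2. Run a chain on $\mathcal L$. For $\ell=0,\dots,D$, let $L$ be $\mathcal S(w_1,\dots,w_\ell)$ and, separately, its refinement. Search beyond each such $L$ twice: with $Z=Y$, and with $Z=\operatorname{cas}(v^TX)$ for a vector $v$ drawn from $L$. Enlarge $\mathcal L$ by the chain vectors and all search outputs.
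3. After $D$ passes through step 2, run a last chain on $\mathcal L$ and put $\hat\Omega=\sum_lw_lw_l^T$. Set $\hat B=\hat\Sigma^{-1/2}\hat A$, where $\hat A$ consists of the $d$ leading eigenvectors of $\hat\Omega$.

For fixed $D$, this takes $O(n^2p)$ operations, counting singular value decompositions at their usual cubic cost. Put $\Lambda_p=1$ if $\alpha>0$, and $\Lambda_p=\log\log(16p)$ if $\alpha=0$.

**Theorem 1.** *Assume (C1)–(C4), fix $D\ge\max(d,k^*)$, and suppose that*

$$\frac{n}{p+\Lambda_p\,p^{k^*/2}}\to\infty.\tag{5}$$

*Then*

$$\big\|P_{\mathcal S(\Sigma^{1/2}\hat B)}-P_{\mathcal S(\Sigma^{1/2}B)}\big\|=O_p\big(\sqrt{p/n}\big).$$

The theorem holds along every admissible sequence of distributions. For given $U$ and $g$, it is therefore uniform over $B$, $\Sigma$, the irrelevant part and the errors, subject to (C3) and (C4). For a fixed distribution, (C4) follows from the law of large numbers, and we obtain root-$n$ consistency. The rate $\sqrt{p/n}$ cannot be improved in general, since it is already the minimax rate in the normal linear model.

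The method extends to the central subspace, the setting of [14]. Put $Y_\tau=\operatorname{cas}(\tau\arctan Y)$ and $g_\tau(U)=E\{Y_\tau|U\}$. In each chain vector and each search, replace $Y$ by $Y_\tau$ with a new standard normal $\tau$, kept fixed during refinement. In (2), minimize $k_1(T)$ over the links $g_\tau$. For a normal index this gives the generative leap exponent of [4].

**Corollary 1.** *Suppose that $\mathcal S(B)$ is the central subspace, $U$ is independent of $V_0$, the law of $(U,Y)$ is fixed, and $U$ has an exponential moment. Assume (C3) without the factor $1+Y^2$, and (C4). Then Theorem 1, and Theorem 2 below, hold for the modified estimator and order.*

## 3. ESTIMATING THE STRUCTURAL DIMENSION

The matrix $\hat\Omega$ does not use $d$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be its eigenvalues, and define

$$G_n(j)=\sum_{l>j}\hat\lambda_l+\kappa_nj,\qquad\hat d=\arg\min_{0\le j\le D}G_n(j).$$

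**Theorem 2.** *Under the assumptions of Theorem 1, if $\kappa_n\to0$ and $n\kappa_n/p\to\infty$, then $P\{\hat d=d\}\to1$.*

For example, one may take $\kappa_n=\sqrt{p/n}$.

We next show that, for low-degree statistics, the order $p^{k^*/2}$ is already needed with normal predictors. The argument is that of [4, 8], applied to a binary response so that it concerns the conditional mean.

Let $U$ be normal, and let $g$ satisfy (C2) and $|g|\le1/2$. Any bounded link can be rescaled in this way. Choose $T$ attaining (2), and put $g_T=E\{g(U)|P_TU\}$. Let $X=(X^{(1)},X^{(2)})\sim N(0,I_p)$, with $X^{(1)}$ identified with $P_TU$, and let $Y\in\{-1,1\}$. Consider

$$\mathbb P_0:\ E\{Y|X\}=g_T(X^{(1)}),\qquad \mathbb P_1:\ E\{Y|X,O\}=g(X^{(1)},O^TX^{(2)}),$$

where $O$ is a uniformly random orthonormal frame of size $d-\dim T$, common to all observations. The structural dimension is less than $d$ under $\mathbb P_0$, and equals $d$ under $\mathbb P_1$ given $O$.

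**Theorem 3.** *In this setting, suppose that $k^*\ge2$ and $n\Delta^{k^*/2-1}=o(p^{k^*/2})$. Then, uniformly over statistics $S\in L^2(\mathbb P_0)$ that are polynomials of total degree at most $\Delta$ in $X^{(2)}_1,\dots,X^{(2)}_n$, with coefficients depending on the remaining data,*

$$|\mathbb E_1S-\mathbb E_0S|=o\big(\sqrt{\operatorname{Var}_0S}\big).$$

Theorem 3 is a statement about low-degree tests, not about all polynomial-time algorithms.

## 4. EXAMPLES

**Example 1.** For $d=1$, the order is the least $j$ with $\operatorname{Cov}(Y,U^j)\ne0$, whatever the law of $U$. Consider the heteroscedastic model $Y=U+4(v^TV_0)^2\varepsilon$, with $\|v\|=1$ and independent standard normal $\varepsilon$, as in Example 2 of [21]. Here $k^*=1$. If $V_0$ is independent of $U$ and its projections have bounded seventh moments, then $n/p\to\infty$ suffices.

**Example 2.** Let $U$ be normal. The link $U_1^2+U_2$ of Example 4 in [21] has $k^*=2$. The link $U_1+U_1U_2+U_1U_2U_3$ has $k^*=1$, whereas $\operatorname{sign}(U_1U_2U_3)$ has $k^*=3$. For $\alpha>0$, the first two require $n\gg p$ and the last requires $n\gg p^{3/2}$, even if the predictors have no third moments.

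**Example 3.** Let $X$ be an unknown invertible linear image of a normal index and the $p-1$ dummy variables of an independent factor with $p$ equally likely levels. Let $Y$ be the $k$th Hermite polynomial of the index, $k\ge3$, plus independent normal noise.

In the direction $v$ of one dummy, $n^{-1}\sum_lY_l(v^TX_{0l})^k$ has standard deviation of order $(p^{k-1}/n)^{1/2}$. Hence the empirical moment tensor is inaccurate until $n\gg p^{k-1}$. Theorem 1 needs only $n\gg p^{k/2}\log\log p$. Here $\|V_0\|^2=p-1$, so (C4) follows from the matrix Chernoff inequality [16], applied after truncating $U$ at $\sqrt p$.

## 5. CONCLUSIONS

Under the independence condition and (C1)–(C4), an unknown law of the irrelevant predictors does not raise the sufficient sample size above the Gaussian order, apart from a factor $\log\log p$ when only two moments are bounded. The whole central mean subspace and its dimension are recovered without estimating the link or a density.

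The constants depend on $U$, $g$, $D$ and the bounds in (C3). The sample splitting was chosen for the proof, and we have not studied numerical performance. For a non-normal index, $X$ itself carries information about $B$, and the exponent $k^*/2$ need not be optimal.

## APPENDIX

*Proof of Proposition 1.* Put $t=A^Ts$. By independence, $Ee^{is^TV}$ cancels in $\psi$, which gives the first identity. Write $\rho_0=\{h(U)-\Psi_h(t)\}e^{it^TU}$. The numerator of $\Gamma$ is

$$AE\{\rho_0U\}E\{e^{is^TV}\}+E\{\rho_0\}E\{Ve^{is^TV}\}.$$

Now use $E\rho_0=0$ and $E\{\rho_0U\}=-i\phi(t)\nabla\Psi_h(t)$. □

*Proof of Proposition 2.* Suppose that $k_1(T)=k_2(T)=\infty$, and put $\mathcal H_T=\{g\}\cup\{h_\omega:\omega\in T\}$. By analyticity, $\Psi_h(t+a)=\Psi_h(t)$ for $h\in\mathcal H_T$ and small $t\in T$, $a\perp T$.

The function $e^{i\omega^Tu}$ is a linear combination of $h_\omega$ and $h_{-\omega}$. Taking $t=0$ gives $\phi(\omega+a)=\phi(\omega)\phi(a)$ for small $a$, and hence for all $a\perp T$. So $P_TU$ and $P_{T^\perp}U$ are independent.

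Taking $h=g$ now shows that $E\{g(U)e^{iz^TU}\}=E\{g_Te^{iz^TU}\}$ near zero, and hence everywhere, where $g_T=E\{g(U)|P_TU\}$. Thus $g(U)=g_T$, contrary to (C2).

The sets $\{T:\min(k_1(T),k_2(T)+1)>j\}$ are closed in the compact space of proper subspaces. They decrease to the empty set, so one of them is empty.

If $U$ is normal, independence of $P_TU$ and $P_{T^\perp}U$ gives $k_2(T)=\infty$. The Hermite generating function gives $\Psi_g(t)=\sum_\nu E\{g(U)\mathrm{He}_\nu(U)\}(it)^\nu/\nu!$, which proves the last claim. □

We prepare the proof of Theorem 1 with some conventions and three lemmas.

Each operation uses new data. To prove convergence in probability or tightness, we may therefore treat its inputs as deterministic sequences obeying the bounds already established, and pass to subsequences. We represent a draw from a subspace by its coordinates in an orthonormal basis. We condition on these coordinates and on the $\beta_{lj}$. Constants may depend on them, and dominated convergence removes the conditioning.

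**Standardization.** Put $\hat\Sigma_0=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Theorem 1.5 of [15] states that, for isotropic vectors whose projections have bounded moments of order $2+\alpha>2$, the sample second moment matrix satisfies $E\lambda_{\min}\ge1-\varepsilon$ once the sample size exceeds $C(\varepsilon)p$. Also, $\lambda_{\min}$ is at most the first diagonal entry, which tends to one in $L^1$, and the sample mean of $X_0$ is $O_p(\delta)$. Together with (C4), this gives $P\{\hat\Sigma_0\succeq I/2\}\to1$ in all cases.

Since $E\|X_0\|^2\|U\|^2=O(p)$, we have $(\hat\Sigma_0-I)A_0=O_p(\delta)$. Therefore

$$\hat\Sigma_0^{-1}A_0=A_0+O_p(\delta).\tag{A.1}$$

Let $K=\hat\Sigma^{-1/2}\Sigma^{1/2}$, so that $K^TK=\hat\Sigma_0^{-1}$. The standardized predictor is $X=AU+V$, with $A=KA_0$ and $V=K\{V_0-\Sigma^{-1/2}(\hat\mu-\mu)\}$. Conditioning on the first batch, we may assume that $V$ is independent of $U$ and

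$$E\{VV^T\}\preceq E\{XX^T\}\preceq4I,\qquad\|A^TA-I\|+\|A^TV\|_2\le C\delta.\tag{A.2}$$

We use three consequences. By duality, for any random vector $f$,

$$\|E\{Xf^H\}\|_F+\|E\{Vf^H\}\|_F\le C\|f\|_2.\tag{A.3}$$

The same bound holds with $V\otimes V'$ in place of $V$, where primes denote independent copies. Next, for any vector-valued affine function $f$ of $X$, (C3) and Minkowski's inequality give

$$E\{(1+Y^2)(1+\|U\|)^j\|f\|^{2+\alpha}\}\le C_j'\|f\|_2^{2+\alpha},\tag{A.4}$$

and the same holds with exponent 2. Finally,

$$\|v^TV\|_2\le C\{\operatorname{dist}(v,\mathcal S(A))+\delta\|v\|\}.\tag{A.5}$$

**Lemma 1 (chain).** *Let $\mathcal L$ have fixed dimension and an orthonormal basis $O$ with $A^TO\to C_0$. Put $T_0=\mathcal S(C_0)$. Let $T$ be the smallest subspace such that*

$$\nabla\Psi_h(t)\in T+iT\quad\text{for all }t\in T_0,\ h\in\mathcal H_T,\tag{A.6}$$

*and put $\ell=\dim T$. For almost all draws there are $u_1,\dots,u_D\in T$, the first $\ell$ of which form a basis, such that*

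$$w_l=Au_l+o_p(1),\qquad\operatorname{dist}(w_l,\mathcal S(A))=O_p(\delta).$$

*Proof.* Property (A.6) is preserved by intersections, so $T$ exists.

Let $Z=Y+\operatorname{cas}(v^TX)$ and $\|s\|\le1/8$. The vector $\hat\Gamma(Z,s)$ is a function of the sample means of $e^{is^TX}$ times $1$, $Z$, $X$ and $ZX$. Their expectations are bounded by (A.3), and $|Ee^{is^TX}|\ge3/4$. With $m$ observations, the sum $\nu$ of their four errors satisfies $E\nu^2\le Cp/m$.

Replacing $\operatorname{cas}(v^TX)$ by $h_{A^Tv}(U)$ changes $\Gamma$ by at most $C\|v^TV\|_2$, again by (A.3). Thus, when $\nu\le1/4$, Proposition 1 gives

$$\|\hat\Gamma(Z,s)+iA\nabla\Psi_{g+h_{A^Tv}}(A^Ts)\|\le C(\nu+\|v^TV\|_2).\tag{A.7}$$

Induction on $l$, using (A.5), proves both bounds in the lemma, with

$$t_l=\lim A^Ts_l,\qquad\omega_l=\sum_{j<l}\beta_{lj}u_j,\qquad u_l=\mathcal R\{-i\nabla\Psi_{g+h_{\omega_l}}(t_l)\}\in T.$$

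Suppose that $T'=\mathcal S(u_1,\dots,u_{l-1})\ne T$. Consider the analytic map

$$(t,\omega)\mapsto P_{T'^\perp}\mathcal R\{-i\nabla\Psi_{g+h_\omega}(t)\}\quad\text{on }T_0\times T'.$$

If it vanished identically, setting $\omega=0$ would show that the terms from $g$ and $h_\omega$ vanish separately. Replacing $t$ by $-t$ conjugates $-i\nabla\Psi_h(t)$, so their real and imaginary parts would vanish too. Then $T'$ would satisfy (A.6), which is impossible. Since $(t_l,\omega_l)$ has a conditional density on $T_0\times T'$, we get $u_l\notin T'$ almost surely. □

If $T\subset T_0$, then (A.6) implies

$$\Psi_h(t)=\Psi_h(P_Tt),\quad\nabla\Psi_h(t)=\nabla\Psi_h(P_Tt)\qquad(t\in T_0,\ h\in\mathcal H_T).\tag{A.8}$$

If $T$ is also proper, then $k_1(T),k_2(T)\ge2$. Write $\epsilon(L)=\|P_L-P_{AT}\|$.

**Lemma 2 (refinement).** *In Lemma 1, suppose that $T\subset T_0$ is a proper subspace of $\mathbb R^d$ with $k_1(T),k_2(T)\ge3$. Then the refinement $L$ of $\mathcal S(w_1,\dots,w_\ell)$ satisfies $\epsilon(L)=O_p(\delta)$.*

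*Proof.* The initial error is $o_p(1)$. Consider one repetition with a small input error $\epsilon$ and a small total sampling error $\nu$.

The vector $A^TP_Ls_l$ is within $C(\epsilon+\delta)$ of $P_TA^Ts_l$, which tends to $P_Tt_l$. By (A.7) and (A.8), the new vectors satisfy $\|w_l-Au_l\|\le C(\epsilon+\nu)+o(1)$. They thus remain bounded, with smallest singular value bounded below.

For $h\in\mathcal H_T$, the first two derivatives of $\Psi_h$ normal to $T$ vanish on $T$. Hence $\|P_{T^\perp}\nabla\Psi_h(t)\|\le C\operatorname{dist}(t,T)^2$ for $\|t\|\le1/2$. Also, $\nabla\Psi_{h_\omega}$ is Lipschitz in $\omega$. So (A.5) and (A.7) give

$$\operatorname{dist}(w_l,AT)\le C\Big\{\epsilon^2+\delta+\nu+\sum_{j<l}\operatorname{dist}(w_j,AT)\Big\}.$$

The output error is therefore at most $C(\epsilon^2+\delta+\nu)$. When $\epsilon$ and $\nu$ are below a fixed constant, this is at most $\epsilon/2+C(\delta+\nu)$.

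In repetition $j$ we have $E\nu_j^2\le C2^{R-j}\delta^2$. These bounds sum to $O(\delta)$, so with probability tending to one the recursion applies throughout. The final error is then at most

$$2^{-R}+C\sum_{j\le R}2^{j-R}(\delta+\nu_j)=O_p(\delta).\qquad\square$$

The next lemma is the main step.

**Lemma 3 (search).** *Let $p\to\infty$, and let $T$ be a proper subspace of $\mathbb R^d$. Consider either of the following cases:*

*(a) $Z=Y$ and $k=k_1(T)\le k^*$;*

*(b) $Z=\operatorname{cas}(v^TX)$, with $v$ drawn from $L$, and $k=k_2(T)\le k^*-1$.*

*Assume that $k\ge2$, $\epsilon(L)\to0$ and $\|P_LV\|_2=O(\delta)$. If $k\ge3$, assume also that $\epsilon(L)=O(\delta)$. Then, for almost all draws, there are $t\in T$ and $h\in\mathcal H_T$ such that*

$$q(z)=\{(P_{T^\perp}z)^T\nabla\}^k\Psi_h(t)/k!$$

*is a nonzero polynomial, and $\|(I-P_J)A\nabla q(z)\|=o_p(1)$ for every $z$.*

*Proof.* Put $\epsilon=\epsilon(L)+\delta$ and $\theta=b^{1-k}$. Let $\eta=n^{-1/2}$ in case (a) and $\eta=\delta$ in case (b), and put $\eta'=\eta+\epsilon/b+\theta$. Then $\eta\le\delta$, and (5) gives

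$$\epsilon^2/b+\delta\eta'+\Lambda_p\sqrt p/n=o(\theta).\tag{A.9}$$

Set $N=QA$ and $W=N^TV$. By (A.2) and the assumptions,

$$\|N-AP_{T^\perp}\|\le C\epsilon,\qquad\|W\|_2\le C\delta.$$

Put $t_n=A^Ts$. Let $h_n=g$ in case (a) and $h_n=h_{A^Tv}$ in case (b). The vectors $t_n$ and $A^Tv$ are within $C\epsilon$ of $T$. For a suitable basis of $L$, they converge to independent draws $t,\omega$ from $T$. Take $h=g$ or $h=h_\omega$, respectively. By analyticity and the definition of $k$, $q\ne0$ almost surely. Since $\hat\psi-\Psi_{h_n}(t_n)=O_p(\eta)$, we condition on $\hat\psi$ and assume that this difference is $O(\eta)$.

*Step 1: expansion in the index.* Write $\Psi=\Psi_{h_n}$ and $\gamma=-i\nabla\Psi(t_n)$, and define

$$\rho(U)=e^{it_n^TU}\begin{pmatrix}h_n(U)-\Psi(t_n)\\ \{h_n(U)-\Psi(t_n)\}U-\gamma\end{pmatrix},\qquad \mathcal M_j(z)=E\big[\rho(U)\{(NU)^{\otimes j}\}^Te^{iz^TU}\big].$$

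For small $z$, the two blocks of $\mathcal M_0(z)$ are $\phi(t_n+z)\{\Psi(t_n+z)-\Psi(t_n)\}$ and

$$-i\nabla\phi(t_n+z)\{\Psi(t_n+z)-\Psi(t_n)\}-i\phi(t_n+z)\{\nabla\Psi(t_n+z)-\nabla\Psi(t_n)\}.$$

If $t_n\in T$, $h_n\in\mathcal H_T$ and $z\perp T$, these blocks are $O(\|z\|^k)$ and $O(\|z\|^{k-1})$. At the limit $(t,h)$, the leading term of the second is $-i\phi(t)\nabla q(z)$.

Projecting $t_n$ and $A^Tv$ on $T$, and replacing $N$ by $AP_{T^\perp}$, changes each $\mathcal M_j(0)$ by $O(\epsilon)$. Comparing Taylor coefficients gives

$$\mathcal M_0(0)=0,\qquad\|\mathcal M_j(0)\|\le C\epsilon\quad(1\le j\le k-2),\qquad\mathcal M_{k-1}(0)\mathcal M_{k-1}(0)^H\to\operatorname{diag}(0,H).$$

Here $H\succeq0$, and its range is the complex span of the vectors $\nabla q(z)$.

Each $\mathcal M_j$ is bounded and globally Lipschitz. For $z=(N^Ty+w)/b$, use the Lipschitz bound in $w$ and Taylor's formula in $y$. This yields

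$$\begin{aligned}\|\mathcal M_0(z)\|&\le C\{\|w\|/b+(\epsilon/b+\theta)(1+\|y\|)^{k-1}\},\\ \|\mathcal M_j(z)\|&\le C\{\|w\|/b+(\epsilon+b^{j+1-k})(1+\|y\|)^{k-1}\},\quad1\le j\le k-2.\end{aligned}\tag{A.10}$$

*Step 2: the population matrix.* For functions $f_1,f_2$ of one observation, put

$$\mathcal B(f_1,f_2)=E\{\exp(iX^TQX'/b)f_1f_2'^H\}.$$

Let $\mathcal B_m$ be the corresponding average over the pairs in (4). Define

$$\xi^{(0)}=\varpi(X)e^{is^TV}(QV,N)\rho(U),$$

where $(QV,N)$ is a $p\times(1+d)$ matrix.

For an independent standard normal vector $\zeta$, we have $\varpi(X)=E_\zeta e^{i\zeta^TQX/b}$. Moreover,

$$X^TQX'=(NU)^TNU'+U^TW'+W^TU'+V^TQV'.$$

Integrating over $U$ and $U'$ first, we obtain

$$\mathcal B(\xi^{(0)},\xi^{(0)})=E\{\Theta\,(QV,N)\,\mathcal J\,(QV',N)^T\},$$

where

$$\begin{aligned}\Theta&=\exp\{is^T(V-V')+i(\zeta^TQV+V^TQV'+\zeta'^TQV')/b\},\\ \mathcal J&=E_{U,U'}\big[\rho(U)\rho(U')^H\exp\{iz^TU+i(NU)^TNU'/b+iz'^TU'\}\big].\end{aligned}$$

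The vectors $z=(N^T\zeta+W')/b$ and $z'=(N^T\zeta'+W)/b$ are independent. Expanding the middle term of the last exponential gives, uniformly in $z,z'$,

$$\mathcal J=\sum_{j=0}^{k-1}\frac{i^j}{j!\,b^j}\mathcal M_j(z)\mathcal M_j(-z')^H+O(b^{-k}).$$

Apply (A.10) with $y=P_{\mathcal S(N)}\zeta$, which is normal of dimension at most $d$. In $L^2$, the term $j=0$ is $O\{(\epsilon/b+\theta)^2\}$, and the terms $1\le j\le k-2$ are $O(\epsilon^2/b+b^{-k})$. All are $o(\theta)$ by (A.9). Since $z,z'\to0$ in $L^2$,

$$\Big\|\mathcal J-\frac{i^{k-1}\theta}{(k-1)!}\operatorname{diag}(0,H)\Big\|_2=o(\theta).$$

Now (A.3), applied to $V$, $V'$ and $V\otimes V'$, yields

$$\|\mathcal B(\xi^{(0)},\xi^{(0)})-M_*\|_F=o(\theta),\qquad M_*=\lambda AHA^T,\qquad\lambda=\frac{i^{k-1}\theta\,E\Theta}{(k-1)!}.\tag{A.11}$$

The irrelevant part enters $M_*$ only through $E\Theta$. By (A.2),

$$|E\Theta-1|\le2E|s^TV|+E\|V\|^2/b^2+\|V^TQV'\|_2/b\le o(1)+\tfrac1{16}+\tfrac12.$$

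Hence $|\lambda|\ge c\theta$.

Next let $\tilde\gamma=E\{(Z-\hat\psi)Xe^{is^TX}\}/Ee^{is^TX}$. Define $\tilde\xi$ like $\xi_l$, with $\tilde\gamma$ in place of $\hat\gamma$, and put $\bar M=\mathcal B(\tilde\xi,\tilde\xi)$. Then $E\{\tilde\xi|X\}=\xi^{(0)}+\xi^{(1)}$, where

$$\xi^{(1)}=\varpi(X)e^{is^TX}Q(\chi X+A\gamma-\tilde\gamma),\qquad\chi=E\{Z|X\}-h_n(U)+\Psi(t_n)-\hat\psi.$$

We have $|\chi|\le\bar\chi(V)$ for a function $\bar\chi\ge\eta$ with $\|\bar\chi\|_2\le C\eta$. Also, $\|A\gamma-\tilde\gamma\|\le C\eta$ by (A.3).

Use the Gaussian representation of $\varpi$ again, with (A.3) and the first line of (A.10), now for $y=P_{\mathcal S(N)}\zeta\pm NU'$. The part $\xi^{(1)}$ contributes $O(\eta)$ by (A.3). We get

$$\big\|E\{\tilde\xi\exp(\pm iX^TQX'/b)\mid X'\}\big\|\le C\|W'\|/b+C\eta'(1+\|U'\|)^{k-1}.\tag{A.12}$$

The same bound holds for $\xi^{(0)}$.

To bound $\mathcal B(\xi^{(1)},\tilde\xi)$, split the conditional expectation in (A.12) into two vectors, each bounded by one term on the right. Since $\varpi(x)\|Qx\|\le b$, we have $\|\xi^{(1)}\|\le Cb\bar\chi$. The first vector therefore contributes at most $CE\{\bar\chi\|W\|\}\le C\eta\delta$ in Frobenius norm. The second contributes at most $C\eta\eta'$, by (A.3) and independence. The matrix $\mathcal B(\xi^{(0)},\xi^{(1)})$ is treated in the same way. Thus (A.9) and (A.11) give

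$$\|\bar M-M_*\|_F=o(\theta).\tag{A.13}$$

*Step 3: sampling error.* Let $P$ and $P'$ be fixed projections of ranks at most $r$ and $r'$, where $1\le r'\le r$. By (A.4),

$$E\{\|P\tilde\xi\|^2(1+\|U\|)^{2k}\}\le Cr.$$

Since $\varpi(X)(1+\|PQX\|)\le2b$, Hölder's inequality and (A.4) also give

$$b^{-2}E\|P\tilde\xi\|^2\|W\|^2\le Cb^{-\alpha}E\{(1+Z^2)(1+\|PQX\|)^\alpha\|W\|^2\}\le C(r/p)^{\alpha/2}\delta^2.$$

Put $\tilde M=\mathcal B_m(\tilde\xi,\tilde\xi)$. In its two-sample Hoeffding decomposition, the linear terms are controlled by (A.12). The degenerate term has mean square at most $m^{-2}E\|P\tilde\xi\|^2E\|P'\tilde\xi\|^2$. Hence

$$E\|P(\tilde M-\bar M)P'\|_F^2\le C\Big\{\frac{rr'}{m^2}+\frac{r\eta'^2}m+\Big(\frac rp\Big)^{\alpha/2}\frac{\delta^2}m\Big\}.\tag{A.14}$$

With $\iota=\varpi(X)e^{is^TX}$ and $e=Q(\hat\gamma-\tilde\gamma)$,

$$\hat M-\tilde M=-e\,\mathcal B_m(\iota,\tilde\xi)-\mathcal B_m(\tilde\xi,\iota)e^H+\mathcal B_m(\iota,\iota)ee^H.$$

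Let $\mathcal E$ be the event that the sample mean of $e^{is^TX}$ has modulus at least $1/2$. It fails with probability $O(1/m)$. The vector $e$ is a mean-zero average divided by this sample mean, so $\|Pe\,1_{\mathcal E}\|_2\le C\sqrt{r/m}$.

Conditioning on the second half of the sample and using (A.12) gives $\|\mathcal B_m(P\tilde\xi,\iota)\|_2\le C(\eta'+\sqrt{r/m})$, and likewise with the arguments exchanged. By the Cauchy–Schwarz inequality,

$$E\big\{\|P(\hat M-\tilde M)P'\|_F1_{\mathcal E}\big\}\le C\big(\sqrt{rr'}/m+\eta'\sqrt{r/m}\big).\tag{A.15}$$

*Step 4: the nested projections.* Write $AHA^T=FF^H$, where $F$ has full column rank at most $d$. Its singular values are bounded above and away from zero. Put $\Pi_j=P_j-P_{j+1}$. These projections are mutually orthogonal.

Since $M_*$ has rank at most $d$, Weyl's inequality bounds the first discarded singular value:

$$\|\Pi_j\hat M_jP_j\|\le a_j:=\lceil p\pi_{j+1}\rceil^{-1/2}\|P_j(\hat M_j-M_*)P_j\|_F.$$

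Also put $a_j'=\|P_j(\hat M_j-\bar M)P_jF\|_F$ and $a_j''=\|\Pi_j(\bar M-M_*)\|_F$. We claim that

$$\Big\{\sum_{j<J}(a_j+a_j'+a_j'')^2\Big\}^{1/2}=o_p(\theta).\tag{A.16}$$

For $a_j''$ this follows from orthogonality and (A.13). The contribution of $\bar M-M_*$ to the $a_j$ is also $o(\theta)$, because $\sum_{j<J}\lceil p\pi_{j+1}\rceil^{-1}\le C$.

For the remaining terms, apply (A.14) and (A.15) conditionally on the earlier rounds. Take $P=P_j$, and let $P'$ be either $P_j$ or the projection on the range of $P_jF$. For $j<J$,

$$r_j\le Cp\pi_j,\qquad m_j\ge cn\max\{(j+1)^{-2},J^{-1}\},\qquad J=O(\log\log p).$$

In particular, all the events $\mathcal E$ hold with probability tending to one. Since $\pi_j/\sqrt{\pi_{j+1}}=\exp(1/2-1.5^j/4)$,

$$\sum_{j<J}\Big\{\frac{r_j}{m_j\sqrt{p\pi_{j+1}}}+\frac{\sqrt{r_j}}{m_j}+\eta'\sqrt{\frac{r_j}{m_j}}\Big\}\le C\Big(\frac{\sqrt p}n+\delta\eta'\Big),\qquad \sum_{j<J}\frac{\pi_j^{\alpha/2}\delta^2}{m_j}\le C\Lambda_p^2\frac p{n^2}.$$

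Together with (A.9), this proves (A.16).

Finally,

$$\lambda\,\Pi_jF(F^HP_jF)=\Pi_j\hat M_jP_jF-\Pi_j(\hat M_j-\bar M)P_jF-\Pi_j(\bar M-M_*)P_jF.$$

As long as $\|(I-P_j)F\|_F^2\le\lambda_{\min}(F^HF)/2$, the matrix $F^HP_jF$ has a bounded inverse. Then $\|\Pi_jF\|_F\le C(a_j+a_j'+a_j'')/\theta$. But

$$\|(I-P_{j+1})F\|_F^2=\sum_{l\le j}\|\Pi_lF\|_F^2.$$

By (A.16) and induction, with probability tending to one the condition holds in every round, and $\|(I-P_J)F\|_F=o_p(1)$. The range of $F$ contains every $A\nabla q(z)$. □

*Proof of Theorem 1.* Say that $\mathcal L$ has *level $r$* if the $r$th singular value of $A^TP_{\mathcal L}$ is bounded away from zero in probability. Level zero imposes nothing. If $p$ is bounded, the initial random subspace has level $d$, and enlargement preserves this. By passing to subsequences, it remains to treat $p\to\infty$.

We show that one pass through step 2 raises the level from $r<d$ to $r+1$. The dimension of $\mathcal L$ is bounded, so we may assume the setting of Lemma 1, with $\dim T_0\ge r$. There is nothing to prove unless $\dim T_0=r$.

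It suffices to find a fixed $u\notin T_0$ and a vector $w=Au+o_p(1)$ in the enlarged space. Indeed, $A^T(O,w)$ then tends to $(C_0,u)$, which has rank $r+1$. If $T\not\subset T_0$, Lemma 1 supplies such a vector.

Suppose instead that $T\subset T_0$. By Lemma 1 and (A.5), the space $L=\mathcal S(w_1,\dots,w_\ell)$ has $\epsilon(L)=o_p(1)$ and $\|P_LV\|_2=O_p(\delta)$. There are three cases.

- If $k_1(T)=2$, then $k^*\ge2$, and Lemma 3(a) applies to $L$.
- If $k_1(T)\ge3$ and $k_2(T)=2$, then $k^*\ge3$, and Lemma 3(b) applies to $L$.
- Otherwise both orders are at least three. By Lemma 2, the refinement has $\epsilon(L)=O_p(\delta)$, and hence $\|P_LV\|_2=O_p(\delta)$. By (2), Lemma 3(a) or 3(b) applies to it.

Step 2 includes the required search in each case. The polynomial $q$ of Lemma 3 is nonzero, and it vanishes on $T_0$ by (A.8). It therefore cannot be constant along $T_0^\perp$. So the real or imaginary part of some $\nabla q(z)$ lies outside $T_0$, and it serves as $u$.

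Hence $\mathcal L$ has level $d$ after $D$ passes. Apply Lemma 1 to the last chain, with $T_0=\mathbb R^d$. If $T$ were proper, (A.8) would give $k_1(T)=k_2(T)=\infty$, contradicting Proposition 2. Therefore

$$(w_1,\dots,w_D)=A\Xi+O_p(\delta),\tag{A.17}$$

where the $d$ singular values of $\Xi$ are bounded, and bounded away from zero, in probability. It follows that $\hat A=A\Xi'+O_p(\delta)$ with $\Xi'^T\Xi'=I+o_p(1)$. By (A.1),

$$\Sigma^{1/2}\hat B=K^T\hat A=A_0\Xi'+O_p(\delta).\qquad\square$$

*Proof of Theorem 2.* By (A.17), $\hat\lambda_d$ is bounded away from zero in probability and $\hat\lambda_{d+1}=O_p(p/n)$. Since $G_n(j)-G_n(j-1)=\kappa_n-\hat\lambda_j$, the result follows. □

*Proof of Corollary 1.* Each $Y_\tau$ is bounded and $E\{Y_\tau|X\}=g_\tau(U)$. Replace $\{g\}$ in $\mathcal H_T$ by $\{g_\tau:\tau\in\mathbb R\}$.

In the proof of Proposition 2, infinite order now implies that every $g_\tau(U)$ is a function of $P_TU$. Uniqueness of characteristic functions then makes $Y$ independent of $X$ given $P_TU$, contradicting the minimality of the central subspace.

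The function $\Psi_{g_\tau}(t)$ is jointly analytic in $(\tau,t)$. Hence the two almost sure nonvanishing statements, in Lemmas 1 and 3, hold with $\tau$ included among the draws. Conditionally on the draws, all other steps are unchanged. □

*Proof of Theorem 3.* Write $k=k^*$. Given $O$, the likelihood ratio of one observation is $1+f_O$, where

$$f_O=\frac{Y\{g(X^{(1)},O^TX^{(2)})-g_T(X^{(1)})\}}{1+Yg_T(X^{(1)})},\qquad|f_O|\le2.$$

Under $\mathbb P_0$, $X^{(2)}$ is independent of $(X^{(1)},Y)$. Let $f_{O,j}$ be the component of $f_O$ of Hermite degree $j$ in $X^{(2)}$. It vanishes for $j<k$, by Proposition 2.

For an independent frame $O'$, put $\varrho=\|O^TO'\|\le1$. The inner product of the components of degree $j$ pairs their coefficient tensors through $(O^TO')^{\otimes j}$. Hence

$$\sum_j|\mathbb E_0f_{O,j}f_{O',j}|\le\sum_{j\ge k}\varrho^j\|f_{O,j}\|_2^2\le4\varrho^k.$$

Each entry of $O^TO'$ is distributed as a coordinate of a uniform unit vector, so $E\varrho^a\le(Ca/p)^{a/2}$ for $a\ge2$.

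Expand the product of the $n$ likelihood ratios. A term of degree at most $\Delta$ involves at most $\Delta/k$ observations. The centered likelihood ratio, projected on the statistics in the theorem, therefore has squared norm at most

$$\sum_{1\le r\le\Delta/k}\binom nr4^r\Big(\frac{Ckr}p\Big)^{kr/2}\le\sum_{r\ge1}\Big(\frac{Cn\Delta^{k/2-1}}{p^{k/2}}\Big)^r=o(1).$$

The Cauchy–Schwarz inequality completes the proof. □
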